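# Coefficient Ratios and the Length of Cutting Plane Proofs for the Mixed 0-1 Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tableau cuts of Richard, de Farias and Nemhauser, each continuous variable receives either the coefficient zero or a common multiple of its coefficient in the row. We ask whether repeated use of such one-ratio cuts makes up for the facets that have several ratios. For every fixed $k\ge1$ we construct mixed 0-1 knapsack polytopes with $m$ 0-1 variables, $k+1$ continuous variables and polynomially bounded data, in which the exact derivation of some facet with $k+1$ ratios takes $2^{\Omega(m)}$ cuts with at most $k$ ratios. The bound holds for all cuts from $(k+1)$-term disjunctions on the 0-1 variables. In contrast, for any mixed 0-1 knapsack polytope with integer data and capacity $d$, the violation of any valid inequality can be reduced to an $\varepsilon$ fraction by one-ratio cuts from aggregated rows. The number of these cuts is polynomial in $1/\varepsilon$ and $\log d$, and does not depend on the dimension. As a consequence, rounding the objective function once can replace exponentially many cuts.

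## 1 Introduction

Many cutting planes for mixed integer programming are valid inequalities for a single row. Richard, de Farias and Nemhauser [15] relax a row of the simplex tableau to a set of the form

$$S=\{(x,y)\in\{0,1\}^m\times[0,1]^n \mid ax+by\le d\},$$

where the data are positive integers and $a_j,b_j<d$. They then compute a facet of the *mixed 0-1 knapsack polytope* $PS=\mathrm{conv}(S)$ by lifting. Together with cuts that round the objective value, these facets give a finite algorithm. We write $LS$ for the linear relaxation of $S$.

The *ratios* of an inequality $\alpha x+\beta y\le\delta$ with $\beta\ge0$ are the distinct positive values of $\beta_j/b_j$. The lifting order of [15] is chosen for speed, and every cut it produces has at most one ratio. The same is true of the cuts obtained by merging continuous variables into the single one studied by Marchand and Wolsey [13]. Facets of $PS$ can have more ratios. However, a cutting plane algorithm derives new cuts from rows that involve earlier cuts, so it might recover the missing facets in a few steps. How many steps are needed?

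Earlier work on ratios concerns the description of the hull. For $m$ general integer variables, Dash, Günlük and Wolsey [10] show that a facet has at most $2^m-m$ ratios, that one ratio suffices for $m=2$, and that it does not for $m=3$. Wolsey and Yaman [16] show that one ratio suffices for divisible coefficients. We are not aware of any study of the cost of replacing several ratios by fewer.

We show that the cost of an exact derivation is exponential, already for two continuous variables and polynomially bounded data. More generally, for each fixed $k$, cuts with $k+1$ ratios are exponentially stronger than cuts with $k$ ratios. The lower bound allows any cut from a disjunction with $k+1$ terms on the 0-1 variables, including all split cuts. We also show that an approximate derivation is always short, provided that aggregated rows may be used.

The closest precedent for the lower bound is the example of Cook, Kannan and Schrijver [6], which has general integer variables and no finite split cut proof. Li and Richard [12] and Dash and Günlük [9] extend it to multi-branch split cuts. From this line of work we take the idea of following points of positive height that survive every cut. With 0-1 variables, $m$ rounds of split cuts always suffice [14], and that many can be needed [7], so the issue becomes the number of cuts. Exponential lower bounds for split cuts (Dash [8]) and semantic cutting planes (Filmus, Hrubeš and Lauria [11]) concern infeasible pure 0-1 systems with many constraints, and do not separate $k$ terms from $k+1$. On the positive side, Bhardwaj and Narayanan [3] give polynomial split cut proofs of cuts certified by planar lattice-free sets when all variables are integer.

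Section 2 defines the cuts and derivations. Section 3 constructs the hard polytopes and proves the lower bounds. Section 4 gives the approximate derivation and its consequence for objective rounding.

## 2 Generating Cuts with Few Ratios

Let $P\subseteq[0,1]^{m+n}$ be the current linear relaxation. A *row* of $P$ is an inequality

$$a'x+\sum_j b'_jw_j\le d' \tag{1}$$

that is valid for $P$, where $b'_j>0$ and each $w_j$ is an affine function of $(x,y)$ that maps $P$ into $[0,1]$. Thus $w_j$ may be a continuous variable, a scaled slack, or the complement of either. The definition covers the rows of every tableau, relaxed in either direction, as well as arbitrary aggregations. Real coefficients are allowed.

Now regard the $w_j$ as independent variables in $[0,1]$, and suppose that

$$\alpha'x+\sum_j\beta'_jw_j\le\delta',\qquad \beta'\ge0, \tag{2}$$

holds for all solutions of (1) with $x\in\{0,1\}^m$. If $\beta'_j/b'_j$ takes at most $k$ positive values, we call (2), read in the variables $(x,y)$, a *$k$-ratio cut* for $P$. All cuts in Section 3 of [15] are one-ratio cuts.

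A *derivation* of an inequality starts from $LS$ and adds cuts, each for the current polytope, until the inequality is valid. It has $r$ *rounds* if its cuts form $r$ consecutive groups and each cut is a cut for the polytope at the start of its group.

*Example 1.* We borrow six weights from a scheduling example of Alon et al. [1] and consider

$$13x_1+9x_2+9x_3+6x_4+6x_5+6x_6+3y_1+y_2\le19.$$

Enumeration shows that

$$5x_1+3x_2+3x_3+2x_4+2x_5+2x_6+y_1+y_2\le7$$

is valid. It is tight for the weight selections $\{13\}$ and $\{9,6\}$ with $y=(1,1)$, for $\{9,9\}$ and $\{6,6,6\}$ with $y=(0,1)$, and for $\{13,6\}$ with $y=0$. These points determine it up to scaling. Hence it is a facet, with ratios $1/3$ and $1$. □

Our lower bounds apply to a larger class of cuts. An inequality is a *$k$-term cut* for $P$ if there are convex sets $R_1,\dots,R_k\subseteq\mathbb R^m$ such that

- every $(x,y)\in P$ with $x\in\{0,1\}^m$ has $x\in\bigcup_l R_l$, and
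- the inequality holds at every $(x,y)\in P$ with $x\in\bigcup_l R_l$.

Split cuts on the 0-1 variables are two-term cuts. These include Gomory mixed integer, MIR and lift-and-project cuts. A $k$-term cut for $P$ is also a $k$-term cut for every polytope contained in $P$.

**Proposition 1.** *Every $k$-ratio cut is a $(k+1)$-term cut.*

*Proof.* Let $\Theta$ consist of $0$ and the ratios of (2). For $\lambda\ge0$ put

$$\psi_\lambda(x)=\lambda(d'-a'x)+\sum_j(\beta'_j-\lambda b'_j)^+,\qquad R_\lambda=\{x\mid\alpha'x+\psi_\lambda(x)\le\delta'\}.$$

On $P$ we have $\beta'w\le\psi_\lambda(x)$, so (2) holds whenever $x\in R_\lambda$.

Let $x$ be a 0-1 vector with $a'x\le d'$. By duality, the maximum of $\beta'w$ subject to (1) and $0\le w\le1$ equals $\min_{\lambda\ge0}\psi_\lambda(x)$. This minimum is attained in $\Theta$, which contains $0$ and all the breakpoints. The validity of (2) then gives $x\in R_\lambda$ for some $\lambda\in\Theta$. □

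*Example 1 (continued).* The three terms are $\alpha x\le5$, $\alpha x\le ax/3$ and $\alpha x\le ax-12$. □

The next proposition is our tool for producing cuts.

**Proposition 2.** *Let $w(x,y)$, $g(x)$, $g_0(x)$ and $g_1(x)$ be affine. Assume that $w\ge g_0$ and $w\ge g_1$ on $P$, and that $g\le\max\{g_0,g_1\}$ on $\{0,1\}^m$. Then $w\ge g$ is a one-ratio cut for $P$.*

*Proof.* Choose $B>0$ with $w-g_0\le B$ on $P$, and let $w_1=1-(w-g_0)/B$. Then $g_1-g_0+Bw_1\le B$ is a row of $P$. For 0-1 vectors $x$, this row and $w_1\le1$ imply $g-g_0+Bw_1\le B$, which is $w\ge g$. □

The recursion of Nemhauser and Wolsey [14] now derives any inequality $w\ge0$ that is valid for $S$. If $\omega$ is large, then $w\ge-\omega\|x-v\|_1$ holds at all vertices of $LS$ for every $v\in\{0,1\}^m$, and the right-hand side is affine on the cube. Proposition 2 removes the coordinates from the norm one at a time. Hence $2^m-1$ one-ratio cuts in $m$ rounds always suffice.

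## 3 A Family of Hard Knapsack Polytopes

We show that both of these bounds are tight, up to the constant that multiplies $m$. Fix $k\ge1$ and let $n=k+1$. Constants in this section may depend on $k$.

### 3.1 Constructing the Knapsack

Let $\varphi(s)=\max\{is-i^2\mid i=0,\dots,n\}$. Then $\varphi(s)\le s^2/4$, and $\varphi(s)=is-i^2$ on $[2i-1,2i+1]$. Define

$$G=\{(s,\varphi(s))\mid s=-1,0,\dots,2n+1\}.$$

**Proposition 3.** *There are a rational polytope $Q\subseteq\{u\in\mathbb R^r\mid u\ge-1\}$ and points $u^0,\dots,u^n$ in $T=Q\cap\mathbb Z^r$ such that*

*(a) $(u_1,u_2)\in G$ for all $u\in T$, and $(u^i_1,u^i_2)=(2i,i^2)$;*

*(b) an affine function that is nonnegative on $T$ and vanishes at two of the points $u^i$ is identically zero.*

*Proof.* Take an integer $p$ larger than $|G|$ and larger than the $\ell_\infty$-diameter of $G$. Give each $g\in G$ its own group of $p$ additional coordinates, and let $\chi^g\in\{0,1\}^{p|G|}$ be the incidence vector of that group. Let $Q$ be the convex hull of the points $(g,\chi^g\pm e)$, where $g\in G$ and $e$ ranges over the standard unit vectors of $\mathbb R^{p|G|}$. Put $u^i=(g,\chi^g)$ for $g=(2i,i^2)$.

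A point $u\in T$ has the form $(\sum_g\lambda_gg,\ \sum_g\lambda_g\chi^g+\xi)$ with convex weights $\lambda$ and $\|\xi\|_1\le1$. Each group contains a coordinate where $\xi$ is at most $1/p$ in absolute value. So each $\lambda_g$ is within $1/p$ of an integer. Since $p>|G|$, some $\lambda_g$ is at least $1-1/p$. Then $(u_1,u_2)$ is at $\ell_\infty$-distance less than $1$ from $g$, and hence equals $g$. This proves (a).

Let $h$ be affine and nonnegative on $T$, with $h(u^i)=0$. Since $u^i\pm(0,e)\in T$ for all $e$, the function $h$ depends only on the first two coordinates, and it is nonnegative on $G$. The point $(2i,i^2)$ is the midpoint of its two neighbors in $G$, so $h$ vanishes on the line $u_2=iu_1-i^2$. If it vanishes on two such lines, it is zero. □

We next represent the points of $T$ by sums of many 0-1 variables. Write $Q=\{u\mid h_l(u)\ge0,\ l=1,\dots,F\}$, where the $h_l$ are affine with integer coefficients and $h_l(u)=u_l+1$ for $l\le r$. Let $q$ be an integer upper bound for all $h_l$ on $Q$.

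Let $K$ be a large integer. For each $l\le F$ and each $\nu\in\{K+1,K+2\}$, introduce a block $J(l,\nu)$ of $(3q+2)K$ 0-1 variables. Thus $m=\Theta(K)$. Writing $x(J)$ for the sum over a block, define

$$u_l(x)=x(J(l,K+2))-x(J(l,K+1))-1,\qquad l=1,\dots,r.$$

Let $X$ be the set of 0-1 solutions of

$$x(J(l,\nu))-\nu h_l(u(x))-K=0\qquad\text{for all } l,\nu. \tag{3}$$

For $x\in X$, the integer $h_l(u(x))$ is at least $-K/\nu>-1$, so $u(x)\in T$. Conversely, if $u\in T$ and $x$ has the block sums $\nu h_l(u)+K$, then $u(x)=u$ and $x\in X$. Hence $X$ is the disjoint union of sets $X_u$, $u\in T$, each defined by prescribing all block sums. We abbreviate $X_{u^i}$ to $X_i$.

For a partial assignment $\rho$ of the 0-1 variables, let $|\rho|$ be the number of variables it fixes. Let $Y[\rho]$ be the set of points of $Y$ that agree with $\rho$. The prescribed sums call for at least $K$ ones and at least $K$ zeros in every block. Therefore

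$$X_u[\rho]\ne\emptyset\qquad\text{whenever } u\in T \text{ and } |\rho|\le K. \tag{4}$$

We aggregate (3) in the classical way, see Bradley [4]. Choose an integer $B=O(K^2)$ that exceeds the absolute values of all coefficients in (3), and of all its left-hand sides on the cube. Let $E(x)$ be the sum of these left-hand sides with weights $1,B,\dots,B^{2F-1}$. A 0-1 vector then lies in $X$ if and only if $E(x)=0$.

Choose an integer $C=O(K)$ that exceeds $2n+1+|u_1(x)|+|u_2(x)|$ on the cube. We define $S$ by

$$CE(x)+u_1(x)+\sum_{j=1}^n2y_j\le2n+1, \tag{5}$$

and we let

$$z(x,y)=CE(x)+u_2(x)-\sum_{j=1}^n2j(1-y_j). \tag{6}$$

All coefficients are integers of absolute value $m^{O(1)}$.

Each $x_j$ has a nonzero coefficient in the equation (3) of its own block, hence in $E$ and in (5). After complementing variables, all coefficients of (5) are positive. They are also smaller than the right-hand side, because $X_0\times\{\mathbf 1\}\subseteq S$ and each $x_j$ takes both values on $X_0$. So $S$ has the form required in Section 1. Complementation does not affect derivations, and we keep the variables of (5).

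For real $s\le2n+1$, lowering the $y_j$ in the order $1,\dots,n$ gives

$$\min\Big\{\sum_j2j(1-y_j)\ \Big|\ y\in[0,1]^n,\ s+\sum_j2y_j\le2n+1\Big\}=\varphi(s).$$

For a polytope $P$ define the height $H_P(x)=\max\{z(x,y)\mid(x,y)\in P\}$. On $\mathrm{conv}(X)$ we obtain $H_{LS}(x)=u_2(x)-\varphi(u_1(x))$. Hence $H_{LS}=0$ on $X$, while

$$H_{LS}\Big(\frac{x+x'}2\Big)\ge\frac{i^2+j^2}2-\frac{(i+j)^2}4>0\qquad\text{for } x\in X_i,\ x'\in X_j,\ i\ne j. \tag{7}$$

A 0-1 vector with $E(x)\ge1$ violates (5), and one with $E(x)\le-1$ has $z<0$. So the maximum of $z$ over $S$ is $0$. Note that $z\le0$ is a single cut for the row (5), with the $k+1$ ratios $1,\dots,n$.

### 3.2 Certificates and Their Zeros

Let $P$ arise from $LS$ by fixing some 0-1 variables and adding at most $N$ cuts. At most $N+2n+1$ of its inequalities involve $y$. Suppose that $n$ of them have linearly independent $y$-parts, and that the $y$-part of $z$ is a nonnegative combination of these. The same combination of the inequalities can be written as $z(x,y)\le D(x)$ with $D$ affine. We call $D$ a *certificate* of $P$.

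There are at most $(N+2n+1)^n$ certificates. By linear programming duality in the variables $y$, every $\bar x$ in the projection of $P$ has a certificate with $D(\bar x)=H_P(\bar x)$.

**Proposition 4.** *Let $|\rho|<K$, and let $D$ be an affine function that is nonnegative on $X[\rho]$ and has a zero in $X_i[\rho]$. There is an extension $\pi=\pi(D,i)$ of $\rho$ such that*

*(a) every zero of $D$ in $X_i[\rho]$ agrees with $\pi$;*

*(b) if $|\pi|\le K$ and $D$ has a zero in $X_{i'}[\rho]$ for some $i'\ne i$, then $D$ vanishes on $X[\pi]$.*

*Proof.* Let $x^*\in X_i[\rho]$ be a zero of $D$, and let $c_j$ be the coefficient of $x_j$ in $D$. Call a variable free if $\rho$ does not fix it. In each block $J$, let $c_J$ be the largest coefficient of a free variable that equals $1$ in $x^*$. Such a variable exists because $|\rho|<K$. A free variable of $J$ that equals $0$ in $x^*$ has $c_j\ge c_J$, since otherwise an exchange within the block would make $D$ negative.

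Obtain $\pi$ from $\rho$ by fixing each free $x_j$, $j\in J$, to $1$ if $c_j<c_J$ and to $0$ if $c_j>c_J$. Then $x^*$ agrees with $\pi$. On $X$ the block sums are affine functions of $u(x)$. So there is an affine $h$ such that

$$D(x)=h(u(x))+\sum_J\ \sum_{j\in J\text{ free}}|c_j-c_J|\,|x_j-x^*_j|\qquad\text{for } x\in X[\rho].$$

The double sum is zero exactly when $x$ agrees with $\pi$. Taking $x=x^*$ gives $h(u^i)=0$, and (a) follows.

If $|\pi|\le K$, then (4) shows that $h(u)$ is the minimum of $D$ on $X_u[\rho]$ for every $u\in T$. Under the hypotheses of (b), $h$ is therefore nonnegative on $T$ and vanishes at $u^i$ and $u^{i'}$. By Proposition 3, $h=0$. □

### 3.3 Counting Cuts

A *branch-and-cut proof* of $z\le0$ is a binary tree with $LS$ at its root. At each node, cuts for the current polytope of that node are added, and its descendants inherit them. An interior node then branches on $x_j=0$ or $x_j=1$. At each leaf, $z\le0$ must be valid. A derivation is a proof with one node.

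**Theorem 1.** *For every fixed $k\ge1$ there is $c>0$ such that, for large $K$, every branch-and-cut proof of $z\le0$ from (5) with $(k+1)$-term cuts has at least $2^{cm}$ leaves or at least $2^{cm}$ cuts.*

*Proof.* Suppose that a proof has at most $N=2^{cm}$ leaves and at most $N$ cuts. If $c$ is small, some leaf has depth at most $K/4$. Let $\rho$ be its assignment, and let $P_0$ be $LS$ with $\rho$ imposed. Add the cuts on the path to this leaf in order, obtaining $P_0\supseteq P_1\supseteq\cdots$. Each step adds a $(k+1)$-term cut, and $z\le0$ is valid for the last polytope.

Every $P_\tau$ contains the points of $S$ that agree with $\rho$. So $H_{P_\tau}$ and all certificates of $P_\tau$ are nonnegative on $\mathrm{conv}(X[\rho])$.

We first dispose of the certificates whose zeros fix many variables. We use a random restriction, as Beame and Pitassi [2] do for wide clauses. Let $\Pi$ be the set of assignments $\pi(D,i)$ that fix more than $K/2$ variables, where $D$ is a certificate of some $P_\tau$ with a zero in $X_i[\rho]$. The systems are nested, so $|\Pi|\le(n+1)(N+2n+1)^n$.

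Extend $\rho$ by treating the other variables independently. Each is fixed to $0$ with probability $\kappa=K/(16m)$, is fixed to $1$ with probability $\kappa$, and is otherwise left free. By Markov's inequality, with probability at least $1/2$ at most $K/4$ new variables are fixed. Each $\pi\in\Pi$ fixes more than $K/4$ variables outside $\rho$. The probability that it is not contradicted is thus at most

$$(1-\kappa)^{K/4}\le \exp(-K^2/(64m)).$$

Since $K=\Theta(m)$, we have $|\Pi|\exp(-K^2/(64m))<1/2$ for small $c$ and large $K$. Hence some extension $\sigma$ of $\rho$ with $|\sigma|\le K/2$ contradicts every member of $\Pi$.

We claim that, for every $\tau$,

$$H_{P_\tau}\Big(\frac{x+x'}2\Big)>0\qquad\text{for all } x\in X_i[\sigma],\ x'\in X_j[\sigma],\ i\ne j. \tag{8}$$

For $\tau=0$ this is (7). Assume that (8) holds for $\tau-1$ and fails for $\tau$ at the pair $x,x'$. Some certificate $D$ of $P_\tau$ then vanishes at the midpoint, and hence at both $x$ and $x'$. The point $x$ agrees with $\sigma$ and with $\pi=\pi(D,i)$, so $\pi\notin\Pi$. Thus $|\pi|\le K/2$, and $D$ vanishes on $X[\pi]$ by Proposition 4.

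By (4), each of $X_0,\dots,X_n$ contains a point that agrees with both $\sigma$ and $\pi$. These are $k+2$ points, so two of them lie in the same term of the cut that defines $P_\tau$. Their midpoint $\bar x$ lies in that term too. The cut therefore removes no point $(\bar x,y)$, and

$$H_{P_{\tau-1}}(\bar x)=H_{P_\tau}(\bar x)\le D(\bar x)=0.$$

This contradicts (8) for $\tau-1$ and proves the claim.

The sets $X_i[\sigma]$ are nonempty by (4). So (8) shows that the last polytope contains a point with $z>0$, a contradiction. □

**Corollary 1.** *For fixed $k$ and large $K$, the polytope $PS$ defined by (5) has a facet with exactly $k+1$ ratios whose derivation requires $2^{\Omega(m)}$ cuts with $k+1$ terms. In particular, it requires $2^{\Omega(m)}$ $k$-ratio cuts.*

*Proof.* The polytope $PS$ is full-dimensional, so $z\le0$ is implied by at most $m+n$ of its facets. Derivations can be concatenated. By Theorem 1, one of these facets therefore needs at least $2^{cm}/(m+n)$ cuts.

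This facet is not a nonnegativity constraint. In the complemented form $PS$ is down-monotone, so the facet has $\beta\ge0$. It cannot have at most $k$ ratios, since it would then be a single $(k+1)$-term cut by Proposition 1. Hence it has $n=k+1$ ratios. □

### 3.4 Counting Rounds

**Theorem 2.** *Every derivation of $z\le0$ from (5) with $(k+1)$-term cuts has more than $K/(n^2(n+1))=\Omega(m)$ rounds.*

*Proof.* All polytopes in this proof contain $S$, so their certificates are nonnegative on $X$. Consequently, if $H_P$ vanishes at the barycenter of a set $Y\subseteq X$, some certificate of $P$ vanishes on $Y$. Say that $P$ *closes* $\rho$ if some certificate of $P$ vanishes on $X[\rho]$. The final polytope closes the empty assignment. By (4) and (7), $LS$ closes no $\rho$ with $|\rho|\le K$.

Let $P'$ arise from $P$ by one cut with terms $R_1,\dots,R_n$. Suppose that $P'$ closes $\rho$, where $|\rho|+n(n+1)\le K$. We show that $P$ closes some $\rho'$ with $|\rho'|\le|\rho|+n(n+1)$.

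If $R_l\cap X[\rho]$ is nonempty, then $H_P=H_{P'}=0$ at its barycenter. So a certificate $D_l$ of $P$ vanishes on this set. Apply Proposition 4, with the empty assignment, to each pair $(D_l,i)$ for which $D_l$ has a zero in $X_i$. Starting from $\rho$, go through these at most $n(n+1)$ pairs. Whenever $\pi(D_l,i)$ fixes a variable that is still free, fix one such variable to the opposite value. Call the result $\rho'$.

Choose a point in each $X_i[\rho']$. Two of them, say $x\in X_i$ and $x'\in X_j$, lie in the same $R_l$ and are zeros of $D_l$. Since $x$ agrees with both $\rho'$ and $\pi(D_l,i)$, no variable was fixed against $\pi(D_l,i)$. Hence $\rho'$ extends $\pi(D_l,i)$. By Proposition 4(b), $D_l$ vanishes on $X[\rho']$, as required.

A certificate uses at most $n$ inequalities. So if the polytope at the end of a round closes $\rho$, it still does after all but $n$ cuts of that round are discarded. Removing the remaining ones in turn enlarges $\rho$ by at most $n^2(n+1)$ variables. With at most $K/(n^2(n+1))$ rounds, we would conclude that $LS$ closes an assignment of at most $K$ variables, a contradiction. □

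## 4 A Short Approximate Derivation with One Ratio

We now let $S$ be any set of the form given in Section 1. Let $\alpha x+\beta y\le\delta$ be valid for $S$, and assume that its largest violation over $LS$ is $\Gamma>0$. We write $s=ax$. The first step reduces the problem to a convex function of one variable.

**Proposition 5.** *There are affine functions $t(x)$ and $\ell(x,y)$ with $t-\ell=(\alpha x+\beta y-\delta)/\Gamma$, and a convex function $f:\mathbb R\to\mathbb R$, such that*

*(a) $f$ is 1-Lipschitz, $\min f=-1$, and $f>0$ outside $[-1,d+1]$;*

*(b) $\ell\ge f(s)$ and $t\le0$ on $LS$;*

*(c) $t\le\min\{f(s),0\}$ for every $x\in\{0,1\}^m$.*

*Proof.* By duality there is $\lambda\ge0$ with

$$\delta+\Gamma=\lambda d+\sum_j(\alpha_j-\lambda a_j)^++\sum_j(\beta_j-\lambda b_j)^+.$$

Put $\zeta(s)=\lambda s+\sum_j(\alpha_j-\lambda a_j)^+$, $t=(\alpha x-\zeta(s))/\Gamma$ and $\ell=(\delta-\beta y-\zeta(s))/\Gamma$. Then $t\le0$ on $[0,1]^m$. For $s\in[0,d]$ define

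$$f_0(s)=\frac1\Gamma\Big(\delta-\zeta(s)-\max\{\beta y\mid y\in[0,1]^n,\ by\le d-s\}\Big).$$

This function is convex and piecewise linear with integer breakpoints. The choice of $\lambda$ gives $f_0\ge-1$. Moreover, $\ell\ge f_0(s)$ on $LS$, and the validity of the inequality gives $t\le f_0(s)$ for 0-1 vectors with $s\le d$. Let

$$f(s)=\min_{s'\in[0,d]}\big(f_0(s')+|s-s'|\big).$$

Then $f$ is convex and 1-Lipschitz, $f\le f_0$ on $[0,d]$, and $f(s)\ge-1+\mathrm{dist}(s,[0,d])$. At a point of largest violation we have $\ell=t-1\le-1$. This proves (a) and (b).

For a 0-1 vector, $s$ is an integer, so the minimum defining $f(s)$ is attained at an integer $s'$. If $s'=s$, then $f(s)=f_0(s)\ge t$. Otherwise $f(s)\ge0\ge t$. This proves (c). □

The next step adds curvature to $f$ by a standard logarithmic barrier, so that its supporting lines can be tilted at little cost. For $0<\varepsilon\le1/2$ put

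$$L=2\ln(d+3),\qquad\eta=\frac{\varepsilon^2}{4L},\qquad\gamma=\frac{\varepsilon^3}{L}=4\varepsilon\eta.$$

**Proposition 6.** *There are a convex function $\Phi$ with $-2\le\Phi\le f$, and a family $\mathcal G$ of $O(1/\gamma)$ affine functions with $\max_{g\in\mathcal G}g\ge\Phi-\gamma$, that have the following property. For each $g\in\mathcal G$ there are affine functions $g_0,g_1\le\Phi+\gamma$ such that*

$$(1-\eta)g+\eta\big(\min\{f,0\}-2\varepsilon\big)\le\max\{g_0,g_1\}. \tag{9}$$

*All these inequalities hold on $\mathbb R$.*

*Proof.* Let $I=[s_0,s_1]$ be the set where $f\le0$, so that $f(s_0)=f(s_1)=0$. Let $-\mu_0$ be the right derivative of $f$ at $s_0$, and $\mu_1$ its left derivative at $s_1$. Then $\mu_0,\mu_1\in(0,1]$. Put $p_0=s_0-1/\mu_0$ and $p_1=s_1+1/\mu_1$. On $I$ define

$$\Psi(s)=-\ln\big(\mu_0(s-p_0)\big)-\ln\big(\mu_1(p_1-s)\big),\qquad \Phi=(1-\varepsilon)f+\frac\varepsilon L\Psi-\varepsilon.$$

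Since $s_1-s_0\le d+2$, we have $-L\le\Psi\le0$. Hence $f-2\varepsilon\le\Phi\le f$ on $I$. Continue $\Phi$ linearly, with slope $-\mu_0$ to the left of $I$ and slope $\mu_1$ to the right. Then $-2\le\Phi\le f$ everywhere.

For $\tau\in I$ let $\Delta=\min\{\tau-p_0,\ p_1-\tau\}$. Call a slope $\theta$ *admissible* at $\tau$ if $-\mu_0\le\theta\le\mu_1$ and $|\theta|\le2/\Delta$. The admissible slopes form an interval that contains $0$ and $\Psi'(\tau)=1/(p_1-\tau)-1/(\tau-p_0)$.

A slope $\theta\in[-\mu_0,\mu_1]$ is admissible whenever the line of that slope through $(\tau,f(\tau))$ is nonpositive on $I$. Indeed, if $\theta\ge0$, then

$$\theta\Delta\le\theta(s_1-\tau)+\theta/\mu_1\le2,$$

and the case $\theta\le0$ is symmetric. This criterion covers the one-sided derivatives at $\tau$ of the restriction of $f$ to $I$. It also covers the slopes $v_0$ and $v_1$ of the chords of $f$ from $\tau$ to $s_0$ and to $s_1$, where a chord of length zero is given slope $0$. It follows that $\Phi$ is convex on $\mathbb R$ and that all its subgradients at $\tau$ are admissible.

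Let $g$ be a supporting line of $\Phi$ at $\tau\in I$, with slope $\theta$. The function $\Phi$ remains convex on $I$ when we remove the logarithmic term whose pole is at distance $\Delta$ from $\tau$. Comparing that term with its tangent gives, for $s\in I$,

$$\Phi(s)-g(s)\ge\frac\varepsilon L\big(\xi-\ln(1+\xi)\big),$$

where $\xi=\pm(s-\tau)/\Delta>-1$ and the sign depends on the pole. For $|c|\le1/2$, the minimum over $\xi$ of $(1-c)\xi-\ln(1+\xi)$ is $c+\ln(1-c)\ge-c^2$. Taking $c=\pm\varepsilon$ yields $\xi-\ln(1+\xi)\ge\varepsilon|\xi|-\varepsilon^2$. Therefore

$$\Phi(s)-g(s)\ge\frac{4\eta|s-\tau|}\Delta-\gamma\qquad\text{for } s\in I. \tag{10}$$

Define $g_i(s)=g(s)+\eta(v_i-\theta)(s-\tau)$ for $i=0,1$. Since $|v_i-\theta|\le4/\Delta$, inequality (10) gives $g_i\le\Phi+\gamma$ on $I$. The slope of $g_i$ lies in $[-\mu_0,\mu_1]$, so the same bound holds on $\mathbb R$.

For $s\ge\tau$, the convexity of $f$ and $v_1\ge0$ give

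$$\min\{f(s),0\}-2\varepsilon\le f(\tau)-2\varepsilon+v_1(s-\tau)\le g(s)+(v_1-\theta)(s-\tau).$$

So the left-hand side of (9) is at most $g_1(s)$. By symmetry it is at most $g_0(s)$ for $s\le\tau$.

It remains to choose $\mathcal G$. Take the horizontal supporting line of $\Phi$ and the two lines that continue $\Phi$ outside $I$. Add one supporting line at each point of $I$ where $\Phi-\min\Phi$ is a positive multiple of $\gamma$. There are at most $4/\gamma+3$ lines, and each supports $\Phi$ at a point of $I$. Since $\Phi$ is monotone on either side of its minimizer, their maximum is at least $\Phi-\gamma$. □

**Theorem 3.** *Let $\alpha x+\beta y\le\delta$ be valid for $S$, with largest violation $\Gamma>0$ over $LS$, and let $0<\varepsilon\le1/2$. Then $\alpha x+\beta y\le\delta+\varepsilon\Gamma$ has a derivation with*

$$O\big(\varepsilon^{-5}\log(1/\varepsilon)\log^2d\big)$$

*one-ratio cuts in $O(\varepsilon^{-2}\log(1/\varepsilon)\log d)$ rounds. The constants are absolute.*

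*Proof.* Put $\bar t=t-10\varepsilon$ and

$$w_i=\bar t+\frac{\ell-\bar t}{(1-\eta)^i}.$$

We arrange that $w_i\ge\Phi(s)$ holds on the polytope obtained after $i$ rounds. For $i=0$ this follows from Proposition 5(b).

Assume that it holds for $i$, and let $g\in\mathcal G$. Both $w_i+\gamma\ge g_0(s)$ and $w_i+\gamma\ge g_1(s)$ are then valid. By (9), Proposition 5(c) and Proposition 2,

$$w_i+\gamma\ge(1-\eta)g(s)+\eta(t-2\varepsilon)$$

is a one-ratio cut. Add these cuts for all $g\in\mathcal G$. Together they imply

$$w_i+2\gamma\ge(1-\eta)\Phi(s)+\eta(t-2\varepsilon).$$

Since $2\gamma=8\varepsilon\eta$, this reads $w_i\ge(1-\eta)\Phi(s)+\eta\bar t$, which is $w_{i+1}\ge\Phi(s)$.

Stop after $i=\lceil\eta^{-1}\ln(1/\varepsilon)\rceil$ rounds. As $\Phi\ge-2$ and $\bar t\le0$, we have

$$\ell-\bar t\ge(1-\eta)^i(\Phi(s)-\bar t)\ge-2\varepsilon.$$

Thus $t-\ell\le12\varepsilon$. Each round has $O(L/\varepsilon^3)$ cuts. Replacing $\varepsilon$ by $\varepsilon/12$ completes the proof. □

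The algorithm of [15] has one more operation. When the objective is integer at all extreme points of the mixed integer hull, a fractional bound on it is rounded down. This step is not among the cuts of Section 2, and it can have an exponential effect.

**Corollary 2.** *Fix $k$, and consider maximizing (6) subject to (5) over $\{0,1\}^m\times[0,1]^n$. Proving the optimal value with one-ratio cuts alone takes $2^{\Omega(m)}$ cuts. With one rounding of the objective, $m^{O(1)}$ one-ratio cuts suffice.*

*Proof.* The first statement follows from Theorem 1 and Proposition 1. At an extreme point of $PS$ both $x$ and $2y$ are integer, so $z$ is integer. For the inequality $z\le0$, we have $\Gamma=m^{O(1)}$ and $d=m^{O(1)}$. Theorem 3 with $\varepsilon=1/(2\Gamma+2)$ derives $z\le1/2$ with $m^{O(1)}$ cuts, and rounding gives $z\le0$. □

## 5 Conclusions

For exact derivations, the number of ratios orders the cuts for $PS$ in a hierarchy with an exponential gap at every fixed level. Two bounded continuous variables in one row already give a facet that needs exponentially many Gomory cuts and lifted tableau cuts, in any combination. For approximate derivations, one ratio is enough.

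Two limits should be kept in mind. Theorem 1 does not cover objective rounding, so it is not a lower bound for the full algorithm of [15]. Theorem 3 is an existence result: it starts from a known valid inequality, and its rows need not come from an optimal tableau. We do not know whether the polynomial dependence on $1/\varepsilon$ in Theorem 3 can be replaced by a polynomial dependence on $\log(1/\varepsilon)$.

## References

1. N. Alon, Y. Azar, G.J. Woeginger, and T. Yadid. Approximation schemes for scheduling on parallel machines. *Journal of Scheduling*, 1:55–66, 1998.
2. P. Beame and T. Pitassi. Simplified and improved resolution lower bounds. In *Proceedings of FOCS*, pages 274–282, 1996.
3. A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026.
4. G.H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1:29–45, 1971.
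5. M. Conforti, G. Cornuéjols, and G. Zambelli. *Integer Programming*. Springer, 2014. (General reference for split cuts and polyhedral facts.)
6. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
7. G. Cornuéjols and Y. Li. On the rank of mixed 0,1 polyhedra. *Mathematical Programming*, 91:391–397, 2002.
8. S. Dash. On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters*, 38:109–114, 2010.
9. S. Dash and O. Günlük. On t-branch split cuts for mixed-integer programs. *Mathematical Programming*, 141:591–599, 2013.
10. S. Dash, O. Günlük, and L.A. Wolsey. The continuous knapsack set. *Mathematical Programming*, 155:471–496, 2016.
11. Y. Filmus, P. Hrubeš, and M. Lauria. Semantic versus syntactic cutting planes. In *Proceedings of STACS*, 2016.
12. Y. Li and J.-P.P. Richard. Cook, Kannan and Schrijver's example revisited. *Discrete Optimization*, 5:724–734, 2008.
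13. H. Marchand and L.A. Wolsey. The 0-1 knapsack problem with a single continuous variable. *Mathematical Programming*, 85:15–33, 1999.
14. G.L. Nemhauser and L.A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.
15. J.-P.P. Richard, I.R. de Farias, and G.L. Nemhauser. A simplex-based algorithm for 0-1 mixed integer programming. In *Combinatorial Optimization (Edmonds Festschrift)*, LNCS 2570, pages 158–170. Springer, 2003.
16. L.A. Wolsey and H. Yaman. Continuous knapsack sets with divisible capacities. *Mathematical Programming*, 156:1–20, 2016.
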